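# LEARNING DNF BELOW THE CUBE-ROOT EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *dictionary* for a distribution on the Boolean cube is a list of Boolean functions whose span approximates every conjunction under that distribution. We show that every distribution has a dictionary of size $2^{O(n^{0.293})}$ with inverse-polynomial error, constructible within the same time bound. We use dictionaries to obtain the following results.

In learning theory, we PAC learn polynomial-size DNF formulas from random examples, under arbitrary distributions, in time $2^{O(n^{0.293})}$. The exponent can be any constant above $1-1/\sqrt2$. This improves on the $2^{\tilde O(n^{1/3})}$ algorithm of Klivans and Servedio, which is optimal among methods that embed DNF formulas into halfspaces over fixed features.

For sign matrices, we deduce the same bound on the statistical-query dimension of DNF formulas, whose dimension complexity is known to be $2^{\Omega(n^{1/3})}$.

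**Keywords.** DNF formulas, PAC learning, statistical-query dimension, dimension complexity, inclusion-exclusion.

## 1. Introduction

For $x,y\subseteq[n]$, put $D_y(x)=1$ if $x\cap y=\varnothing$ and $D_y(x)=0$ otherwise. Every conjunction has this form: $y$ is its set of literals, and $x$ is the set of literals that the input falsifies. A *dictionary* for a distribution $\mu$ is a list of Boolean functions such that every $D_y$ is close, in mean absolute error under $\mu$, to a linear combination of them. The list may depend on $\mu$ but not on $y$. Our main technical result is a construction of small dictionaries. Throughout, $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1** (Dictionaries). *Fix $\theta\in(1-1/\sqrt2,\,1]$. There is a randomized algorithm that, given a distribution $\mu$ on subsets of $[n]$ and an integer $\lambda\geqslant1$, constructs a dictionary for $\mu$ with error $2^{-\lambda}$ at cost $\tilde O(n^{\theta}\lambda^{1-\theta})$.*

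Here $\mu$ is given as a weighted list of points. Cost $c$ means that the dictionary size and the coefficients are bounded by $2^c$, and that the running time is polynomial in $2^c$ and the input length. See Definition 2.1 for details.

**1.1. Learning theory.** The problem of learning DNF formulas from random examples under an arbitrary distribution goes back to Valiant (1984). For formulas of polynomial size, Bshouty (1996) and Tarui & Tsukiji (1999) achieved time $2^{\tilde O(\sqrt n)}$. Klivans & Servedio (2004), in work first presented in 2001, achieved $2^{\tilde O(n^{1/3})}$. To our knowledge this has remained the best running time.

The Klivans–Servedio algorithm represents every formula as a halfspace over one fixed set of features. Razborov & Sherstov (2010) proved that any such representation needs $2^{\Omega(n^{1/3})}$ features. We avoid their lower bound by computing the features from the data.

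**Theorem 1.2** (Learning DNF). *Fix $\theta\in(1-1/\sqrt2,\,1]$. DNF formulas with $s\geqslant2$ terms in $n$ variables are PAC learnable to error $\epsilon$, from random examples under an arbitrary unknown distribution, in time*
$$2^{\tilde O(n^{\theta}\log^{1-\theta}s)}\cdot\mathrm{poly}(s,1/\epsilon).$$
*In particular, polynomial-size DNF formulas are learnable in time $2^{O(n^{0.293})}\,\mathrm{poly}(1/\epsilon)$.*

The closest earlier work is that of Diakonikolas, Kane & Ren (2025). They learn disjunctions agnostically in time $2^{\tilde O(n^{1/3}\log(1/\epsilon))}$, improving on the exponent $1/2$ of Kalai *et al.* (2008). Their method combines a data-dependent elimination of variables with Chebyshev approximation, and it corresponds to the base case of our induction. Patel (2026) separates distribution-free statistical-query learning from dimension complexity, using DNF formulas whose terms occupy fixed disjoint blocks of variables. Theorem 1.2 makes no assumption on the terms. Distribution-dependent bases for disjunctions were studied by Feldman & Kothari (2015) in the case of symmetric distributions.

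Dictionaries also apply to agnostic learning. The following result is aimed at inverse-polynomial accuracy.

**Theorem 1.3** (Agnostic learning to high accuracy). *Fix $\theta\in(1-1/\sqrt2,\,1]$. Conjunctions are agnostically learnable to excess error $\epsilon$, under arbitrary distributions, in time $2^{\tilde O(n^\theta\log^{1-\theta}(2/\epsilon))}\,\mathrm{poly}(1/\epsilon)$.*

**1.2. Complexity of sign matrices.** Sherstov (2008) ordered the complexity measures of sign matrices and showed that the statistical-query (SQ) dimension is at most quadratic in the dimension complexity. He proposed estimating the SQ dimension of $\mathsf{AC}^0$, and pointed out that $2^{\tilde O(n^{1/3})}$ was the best available bound even for DNF formulas. That question is the starting point of this paper. By the Razborov–Sherstov theorem, no better exponent can be obtained through dimension complexity.

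**Corollary 1.4** (SQ dimension of DNF). *Polynomial-size DNF formulas have SQ dimension $2^{O(n^{0.293})}$ under every distribution.*

Two qualifications are in order. First, Bottesch, Gavinsky & Klauck (2015) state an $\tilde O((n(k+1))^{1/4})$ bound on the quantum communication complexity of disjointness under distributions with mutual information $k$. That bound bears on existential quantities such as the SQ dimension, so we claim no record in Corollary 1.4. Their protocol is built from the joint distribution of both inputs, which a learner does not have. The main contribution here is the running time in Theorem 1.2.

Second, Sherstov showed that a much stronger bound, for all of $\mathsf{AC}^0$, would separate $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$. The separation has since been obtained by other means; see Cao, Qi & Wang (2026). We do not prove that stronger bound.

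**1.3. Our techniques.** Suppose that we can afford $2^{\tilde O(K)}$ features. Variable elimination reduces the problem to points $x$ of size $L\approx n/K$. A polynomial in $|x\cap y|$ of degree $\sqrt L$ then approximates $D_y$, and balancing gives $K\approx n^{1/3}$.

By conditioning on $K$ random elements of $x$, we can also reduce the *mean* of $|x\cap y|$ to about $L/K$. This suggests a polynomial of degree only $t\approx\sqrt{L/K}$. The obstacle is that such a polynomial is enormous on the rare points where $|x\cap y|$ is large.

Large intersections come from positive correlations: the event $T\subseteq x$ may make certain other coordinates much more likely. Call the set of these coordinates $W(T)$. We decompose the distribution so that, for every $T$ of size below $t$, all but an exponentially small mass of the points containing $T$ have only an $O(t/K)$ fraction of their elements in $W(T)$. We then apply inclusion-exclusion only to the coordinates outside $W(T)$, where it converges quickly. What remains in each term is a conjunction on $W(T)$. The sets $W(T)$ do not depend on $y$, so these conjunctions can be handled recursively, on smaller points and at higher precision. The successive exponents are
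$$\frac13,\quad\frac3{10},\quad\frac5{17},\quad\frac{17}{58},\quad\frac{29}{99},\quad\dots\ \longrightarrow\ 1-\frac1{\sqrt2}.$$

The decomposition uses multiplicative updates in the manner of Littlestone (1988). Removing correlations by conditioning is familiar from correlation rounding (Barak *et al.* 2011).

**Organization.** Section 2 contains preliminaries. Section 3 reduces the problem to small points. Section 4 gives the decomposition, and Section 5 uses it to prove Theorem 1.1. The applications follow in Section 6.

## 2. Preliminaries

We assume that $n\geqslant2$. Logarithms are to base $2$, and $0^0=1$. We write $[\,\cdot\,]$ for the indicator of a condition, and put $x_j=[j\in x]$ and $x_T=[T\subseteq x]$.

**2.1. Dictionaries.** A *measure* $\mu$ is a list of subsets of $[n]$ with nonnegative rational weights. Its total mass is $|\mu|$. For a function $g$, put
$$\mu(g)=\sum_x\mu(x)g(x),\qquad \|g\|_\mu=\mu(|g|).$$
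For a nonnegative function $w$, the measure $w\mu$ has weights $w(x)\mu(x)$.

A *constraint* is a condition $|x\cap W|\geqslant a$ or $|x\cap W|\leqslant a$, where $W\subseteq[n]$ and $a$ is an integer. A *feature* is the indicator of a conjunction of constraints. Negating a constraint gives a constraint, and so does substituting $x\cap V$ for $x$.

**Definition 2.1** (Dictionary). *A $(c,\lambda)$-dictionary for $\mu$ is a list $\Phi$ of at most $2^c$ features, each with at most $2^c$ constraints, such that for every $y\subseteq[n]$ there are reals $a_\phi$ with*
$$\sum_{\phi\in\Phi}|a_\phi|\leqslant2^c,\qquad\Big\|D_y-\sum_{\phi\in\Phi}a_\phi\phi\Big\|_\mu\leqslant2^{-\lambda}|\mu|.$$
*We call $\lambda$ the precision. The dictionary is constructed at cost $c$ if, in addition, it is computed in time polynomial in $2^c$, $n$, and the length of the description of $\mu$.*

The coefficients $a_\phi$ need not be computed. In our proofs it suffices to reach error $O(2^{-\lambda})|\mu|$, since $\lambda$ can be increased by a constant.

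On points of size at most $L$ we have the exact formula
$$D_y=\sum_{T\subseteq y,\ |T|\leqslant L}(-1)^{|T|}x_T.\tag{2.1}$$
It gives a dictionary with no error at cost $O(L\log n)$.

**2.2. Polynomials.** The next construction is standard for approximating OR with small error (Kahn *et al.* 1996; Buhrman *et al.* 1999). We include the proof because we need unevenly spaced nodes.

**Lemma 2.2.** *Let $1\leqslant\lambda\leqslant h$ be integers. Let $z_1,z_2,\ldots\in[0,1)$ satisfy $1-z_i\geqslant\min\{i,h\}/(2h)$. Then there is a polynomial $P(z)=\sum_{k=0}^db_kz^k$, with $\lambda\leqslant d=O(\sqrt{\lambda h}\log2h)$, such that*
$$P(1)=1,\qquad|P(z_i)|\leqslant2^{-\lambda}\ \text{ for all }i,\qquad\sum_k|b_k|\leqslant8^d.$$

*Proof.* Put $\delta=\lambda/(2h)\leqslant1/2$ and $r=\lceil\sqrt{h/\lambda}\,(\lambda\log4h+1)\rceil$. The Chebyshev polynomial $C_r$ satisfies
$$C_r\Big(\frac1{1-\delta}\Big)\geqslant\frac12(1+\sqrt{2\delta})^r\geqslant2^{r\sqrt{2\delta}-1}\geqslant(4h)^\lambda.$$
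Let $d=r+\lambda$ and
$$P(z)=\frac{C_r(z/(1-\delta))}{C_r(1/(1-\delta))}\prod_{i=1}^{\lambda-1}\frac{z-z_i}{1-z_i}.$$
Then $P(1)=1$ and $P(z_i)=0$ for $i<\lambda$. For $i\geqslant\lambda$ we have $z_i\leqslant1-\delta$, so $|P(z_i)|\leqslant(2h)^\lambda/(4h)^\lambda$.

The absolute coefficients of the product over $i$ sum to at most $(4h)^\lambda$. Those of $C_r(z/(1-\delta))$ sum to at most $6^r$. Hence $\sum|b_k|\leqslant6^r$. □

**2.3. Samplers.** A list $\mathcal U$ of subsets of $[n]$ is a *$(\rho,\gamma)$-sampler* if for every $z\subseteq[n]$ and every integer $a$,
$$\Big|\Pr_{U\in\mathcal U}[\,|z\cap U|\geqslant a\,]-\Pr[\,\mathrm{Bin}(|z|,\rho)\geqslant a\,]\Big|\leqslant\gamma.$$
Draw $\lceil2n/\gamma^2\rceil$ independent sets, each containing every element independently with probability $\rho$. By Hoeffding's inequality and a union bound, they form a sampler except with probability $2n\,2^ne^{-4n}\leqslant4^{-n}$.

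Our construction uses only $\mathrm{poly}(n)$ different pairs $(\rho,\gamma)$. We draw one list for each pair and reuse it. This is the only randomness in the construction, and from now on we assume that all these lists are samplers.

**2.4. SQ dimension.** The *SQ dimension* of a class of $\pm1$-valued functions under a distribution $\mu$ is the largest $N$ such that the class contains $f_1,\dots,f_N$ with $|\mu(f_if_j)|\leqslant1/N$ for all $i\neq j$.

## 3. Reduction to small points

Call $\alpha\in(0,1)$ *attainable* if the following holds for all integers $L,\lambda\geqslant1$. For every measure supported on points of size at most $L$, a dictionary of precision $\lambda$ can be constructed at cost $\tilde O(L^\alpha\lambda^{1-\alpha})$. In view of (2.1), only the range $\lambda\leqslant L\leqslant n$ needs attention.

**Proposition 3.1.** *The exponent $1/2$ is attainable.*

*Proof.* Apply Lemma 2.2 with $h=L$ and $z_i=\max\{1-i/L,0\}$. Then $P(1-|x\cap y|/L)$ is within $2^{-\lambda}$ of $D_y(x)$ whenever $|x|\leqslant L$. It is a combination of the features $x_T$ with $|T|\leqslant d$, and its absolute coefficients sum to at most $8^d(n+1)^d$. □

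The next lemma is a version of the elimination arguments of Babai *et al.* (1986) and Diakonikolas *et al.* (2025).

**Lemma 3.2** (Elimination). *If $\alpha$ is attainable, then for every measure $\mu$ a dictionary of precision $\lambda$ can be constructed at cost $\tilde O(n^{\alpha/(1+\alpha)}\lambda^{1/(1+\alpha)})$.*

*Proof.* By (2.1) we may assume that $\lambda\leqslant n$. Put $r=\lceil(n/\lambda)^{\alpha/(1+\alpha)}\rceil+1$ and $L=\lceil2n/r\rceil$. Build a tree of depth $\lambda r$ whose nodes are features, with root $1$. For a node $w$, let
$$V_w=\{j:\mu(wx_j)\leqslant\mu(w)/r\}.$$
The children of $w$ are $w\cdot(1-x_j)$ for each $j\notin V_w$, together with $w\cdot[\,|x\cap V_w|>L\,]$. Each child has mass at most $(1-1/r)\mu(w)$. For the last child this follows from Markov's inequality, because $r\geqslant2$.

For each node put $\bar w=w\cdot[\,|x\cap V_w|\leqslant L\,]$. The image of $\bar w\mu$ under $x\mapsto x\cap V_w$ is supported on points of size at most $L$. Construct a dictionary $\Phi_w$ of precision $\lambda$ for it. Output all features $\bar w(x)\phi(x\cap V_w)$ with $\phi\in\Phi_w$.

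Now fix $y$ and follow a path from the root. If $y\not\subseteq V_w$, choose $j\in y\setminus V_w$ and move to $w\cdot(1-x_j)$. Only points with $D_y=0$ are left behind. If $y\subseteq V_w$, mark $w$ and move to its last child. If the path ends at $w^*$, then
$$D_y(x)=\sum_{w\text{ marked}}\bar w(x)\,D_y(x\cap V_w)+w^*(x)D_y(x).$$
The last term has norm at most $(1-1/r)^{\lambda r}|\mu|\leqslant2^{-\lambda}|\mu|$. The functions $\bar w$ for marked $w$ have disjoint supports. So approximating the other terms from the dictionaries $\Phi_w$ adds error at most $2^{-\lambda}|\mu|$.

The cost is $\tilde O(\lambda r+L^\alpha\lambda^{1-\alpha})=\tilde O(\lambda(n/\lambda)^{\alpha/(1+\alpha)})$. □

## 4. Decomposition into stable distributions

For a probability distribution $\nu$ and a set $T\subseteq[n]$, define
$$W_\nu(T)=\{j:\ \nu(x_Tx_j)>8\,\nu(x_T)\,\nu(x_j)\}.\tag{4.1}$$
These are the coordinates whose probability grows more than eightfold upon conditioning on $T\subseteq x$.

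**Definition 4.1** (Stability). *A distribution $\nu$ on points of size exactly $L$ is $(t,\eta,\gamma)$-stable if for every $T$ with $|T|<t$,*
$$\Pr_{x\sim\nu}\big[\,T\subseteq x\ \text{ and }\ |x\cap W_\nu(T)|>11\eta L\,\big]\leqslant\gamma.$$

We now decompose an arbitrary measure into stable pieces on which the mean intersection with $y$ is small. The list of candidate pieces does not depend on $y$.

**Lemma 4.2** (Decomposition). *Let $\mu$ be supported on points of size exactly $L\geqslant1$. Let $1\leqslant\lambda\leqslant K\leqslant n$ and $t\geqslant1$ be integers, let $0<\gamma\leqslant n^{-t}/9$, and put $\eta=t/K$. For some*
$$c=O\big((K+(1+K/t)\log(1/\gamma))\log n\big),$$
*one can compute a list of at most $2^c$ functions $w_v$, in time polynomial in $2^c$ and the input length, with the following properties. Each $w_v$ is a constant in $(0,1]$ times a feature with at most $2^c$ constraints. Each distribution $\nu_v=w_v\mu/\mu(w_v)$ is $(t,\eta,\gamma)$-stable. For every $y$ there is a sublist $\mathcal V(y)$ such that*

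1. *$\sum_{v\in\mathcal V(y)}w_v\leqslant1$ on the support of $\mu$;*
2. *$\big\|D_y-\sum_{v\in\mathcal V(y)}w_vD_y\big\|_\mu\leqslant2\cdot2^{-\lambda}|\mu|$;*
3. *$\nu_v(|x\cap y|)\leqslant\lambda L/K$ for every $v\in\mathcal V(y)$.*

*Proof.* Put $A=\lfloor\eta^{-1}\log n\rfloor$ and $B=\lceil\gamma^{-2}(\lambda+\ln(A+K+1))\rceil$.

*The tree.* Each node $v$ carries a function $w_v$ and a positive probability vector $\pi_v$ on $[n]$. The *mass* of $v$ is $\mu(w_v)$, and nodes of mass zero are discarded. At the root, $w_v=1$ and $\pi_v$ is uniform. There are three kinds of edges: *yes*, *no*, and *reveal*. A node is a *cut leaf* if its path from the root contains $K$ reveal edges or ends in $B$ consecutive no edges.

At any other node $v$, consider for each $T$ with $|T|<t$ the set $W=W_{\nu_v}(T)$ and the two constraints
$$\frac{|x\cap W|}L>2\pi_v(W)+\eta,\qquad\qquad\frac{|x\cap W|}L<\frac{\pi_v(W)}2-\eta.\tag{4.2}$$

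Suppose that one of these constraints has $\nu_v$-probability greater than $\gamma^2$. Choose the first such constraint $E$, and call $v$ a *test node*. Its no child has function $w_v\cdot(1-[E])$ and vector $\pi_v$. Its yes child has function $w_v\cdot[E]$. The vector of the yes child is obtained from $\pi_v$ by rescaling the entries in $W$ and renormalizing. The scaling factor is $2$ if $E$ is of the first kind in (4.2), and $1/2$ if it is of the second.

If there is no such constraint, call $v$ a *reveal node*. It has a child for each $j\in[n]$, with function $w_vx_j/L$ and vector $\pi_v$.

In both cases, the children's functions sum to $w_v$ on the support of $\mu$. The output list consists of all the reveal nodes.

*Size of the tree.* Fix a node $v$ and a point $x$ in the support of $w_v\mu$. Along the path to $v$, track the potential
$$\Psi=\frac1L\sum_{j\in x}\log\pi(j),$$
where $\pi$ is the current vector. It starts at $-\log n$, is never positive, and changes only at yes edges. At such an edge, $x$ satisfies the chosen constraint. Write $u=|x\cap W|/L$ and $a=\pi(W)$. For the two kinds of constraint, the increase in $\Psi$ is respectively
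$$u-\log(1+a)\geqslant u-2a>\eta,\qquad-u-\log(1-a/2)\geqslant a/2-u>\eta.$$
Hence every path has at most $A$ yes edges.

A node is determined by four pieces of data: the order of the yes and reveal edges on its path, the labels of the reveal edges, the length of the run of no edges before each yes edge, and the length of the final run. The run before a reveal edge need not be recorded, since it must end at the first reveal node encountered. The number of nodes is therefore at most
$$2^{A+K+1}\,n^K\,(B+1)^{A+1}.$$
Since $\log(B+1)=O(\log(1/\gamma))$, this is at most $2^c$. Each path has length at most $(A+K+1)(B+1)$, and each node examines at most $n^t\leqslant1/\gamma$ sets $T$. This gives the bounds on the number of constraints and on the time.

*Reveal nodes are stable.* Let $v$ be a reveal node, $\nu=\nu_v$, and $|T|<t$. We may assume that $\nu(x_T)>\gamma$, since otherwise there is nothing to prove. Put $W=W_\nu(T)$, $a=\pi_v(W)$, and $u(x)=|x\cap W|/L\in[0,1]$. Both constraints in (4.2) have probability at most $\gamma^2$, so
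$$\mathbf E[u\mid T\subseteq x]\leqslant2a+\eta+\gamma,\qquad\mathbf E[u]\geqslant a/2-\eta-\gamma^2.$$
Summing the inequality in (4.1) over $j\in W$ gives $\mathbf E[u\mid T\subseteq x]\geqslant8\,\mathbf E[u]$. Hence $2a\leqslant9\eta+9\gamma$. Since $9\gamma\leqslant1/n\leqslant\eta$, we obtain $a\leqslant5\eta$. Every point with $u>11\eta$ therefore satisfies the first constraint in (4.2), and such points have probability at most $\gamma^2$.

*The sublist.* Given $y$, explore the tree from the root. At a test node, continue to both children. At a reveal node that satisfies property 3, stop and add the node to $\mathcal V(y)$. At any other reveal node, continue to the children labeled $j\notin y$.

Properties 1 and 3 are immediate. The omitted children satisfy $w_vD_y=0$. So the norm in property 2 is at most the total mass of the cut leaves that we reach.

When we continue from a reveal node $v$, the children with $j\in y$ carry a fraction $\nu_v(|x\cap y|)/L>\lambda/K$ of its mass. By induction, the explored nodes entered by an $i$th reveal edge have total mass at most $(1-\lambda/K)^i|\mu|$. For $i=K$, this is at most $2^{-\lambda}|\mu|$.

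Finally, a run of $B$ no edges multiplies the mass by at most $(1-\gamma^2)^B$. Group the starting nodes of such runs by the number of yes and reveal edges above them. There are at most $A+K+1$ groups. Each is an antichain and thus has mass at most $|\mu|$. The corresponding cut leaves have total mass at most
$$(A+K+1)e^{-\gamma^2B}|\mu|\leqslant2^{-\lambda}|\mu|.\qquad\square$$

## 5. Improving the exponent

**5.1. Partial inclusion-exclusion.** The following expansion holds for every distribution. Its remainder is as small as if the coordinates were independent, with probabilities $8\nu(x_j)$.

**Lemma 5.1.** *Let $\nu$ be a distribution, $y\subseteq[n]$, and $t\geqslant1$. There are a family $\mathcal T$ of sets of size less than $t$, and sets $y_T\subseteq y\cap W_\nu(T)$ for $T\in\mathcal T$, such that*
$$\Big\|D_y-\sum_{T\in\mathcal T}(-1)^{|T|}x_TD_{y_T}\Big\|_\nu\ \leqslant\sum_{T\subseteq y,\ |T|=t}\ \prod_{j\in T}8\nu(x_j).$$

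*Proof.* We build a tree of pairs $(T,Y)$ of disjoint subsets of $y$, with root $(\varnothing,y)$. At a node $(T,Y)$, put $F=Y\setminus W_\nu(T)$. The node has one child $(T\cup\{j\},Y_j)$ for each $j\in F$, where
$$Y_j=Y\setminus\{i\in F:i\geqslant j\}.$$
A point that avoids $Y\cap W_\nu(T)$ either avoids $F$ or has a least element $j$ in $F$. Therefore
$$x_TD_Y=x_TD_{Y\cap W_\nu(T)}-\sum_{j\in F}x_{T\cup\{j\}}D_{Y_j}.\tag{5.1}$$

No set $T$ occurs at two nodes. Indeed, suppose that two paths first diverge by adding $j$ and $j'$, where $j>j'$. Then $j\notin Y_{j'}$, so $j$ is never added on the second path.

Apply (5.1) at all nodes of depth less than $t$, and put $y_T=Y\cap W_\nu(T)$. This produces the stated sum, with a remainder bounded pointwise by $\sum x_T$ over the nodes of depth $t$. Every edge adds some $j\notin W_\nu(T)$, so that $\nu(x_{T\cup\{j\}})\leqslant8\nu(x_j)\nu(x_T)$. Thus $\nu(x_T)\leqslant\prod_{j\in T}8\nu(x_j)$ at every node. □

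**5.2. The inductive step.** To make the remainder in Lemma 5.1 small, we need $t$ to exceed the mean of $|x\cap y|$ by a constant factor. We first lower this mean by expressing $D_y$ through random subsets of $y$.

**Lemma 5.2.** *If $\alpha$ is attainable, then so is $\alpha'=(1+\alpha)/(3+\alpha)$.*

*Proof.* Split the measure according to $|x|$, treat each part separately, and multiply its features by the indicator of that size. In this way we may assume that all points have size exactly $L$, where $\lambda\leqslant L\leqslant n$.

*Parameters.* Put
$$K=\lceil L^{\alpha'}\lambda^{1-\alpha'}\rceil,\qquad h=\lceil\lambda L/K\rceil.$$
Both lie between $\lambda$ and $L$. Apply Lemma 2.2 with $z_i=(1-1/h)^i$ to obtain $d$ and $b_0,\dots,b_d$. Let $\rho_k=1-(1-1/h)^k$, so that $\rho_k\leqslant d/h$ for $k\leqslant d$. Evaluating $P$ at $(1-1/h)^{|x\cap y|}$ shows that for all $x$ and $y$,
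$$\Big|D_y(x)-\sum_{k=0}^db_k(1-\rho_k)^{|x\cap y|}\Big|\leqslant2^{-\lambda}.\tag{5.2}$$
Set
$$t=50d,\qquad\eta=\frac tK,\qquad\lambda'=\lceil t\log16n\rceil,\qquad\gamma=2^{-\lambda'},\qquad L'=\Big\lceil\frac{66\,d\,\eta L}h\Big\rceil+\lambda'.$$
Since $d=\tilde O(\sqrt{\lambda h})$ and $\lambda\leqslant h\leqslant2\lambda L/K$, we have
$$d,\ t,\ \lambda'=\tilde O\big(\lambda\sqrt{L/K}\big),\qquad L'=\tilde O(\lambda L/K).\tag{5.3}$$

*The dictionary.* Apply Lemma 4.2 with $\lambda,K,t,\gamma$. For $k=0,\dots,d$, let $\mathcal U_k$ be a $(\rho_k,\gamma)$-sampler. For each $v$ in the list, each $T$ with $|T|<t$, and each $U$ in one of the samplers, define
$$Z=W_{\nu_v}(T)\cap U,\qquad g_{v,T,U}(x)=x_T\cdot[\,|x\cap Z|\leqslant L'\,].$$
The image of $g_{v,T,U}\,\nu_v$ under $x\mapsto x\cap Z$ has mass at most $1$ and is supported on points of size at most $L'$. Using the attainability of $\alpha$, construct a dictionary $\Phi_{v,T,U}$ of precision $\lambda'$ for it. Output all the functions
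$$w_v(x)\,g_{v,T,U}(x)\,\phi(x\cap Z),\qquad\phi\in\Phi_{v,T,U}.$$
These are features once the constant factor in $w_v$ is moved into the coefficient.

*The error.* Fix $y$ and $v\in\mathcal V(y)$, and write $\nu=\nu_v$. By Lemma 4.2, $\sum_{j\in y}\nu(x_j)\leqslant h$. Fix $k$, and let $U$ be uniform in $\mathcal U_k$. We approximate $(1-\rho_k)^{|x\cap y|}$ under $\nu$ in four steps.

(a) Replace it by $\mathbf E_U[D_{y\cap U}(x)]$. By the sampler property, the error is at most $\gamma$.

(b) For each $U$, replace $D_{y\cap U}$ by its expansion from Lemma 5.1. When $|T|=t$, we have $\Pr[T\subseteq U]\leqslant\rho_k^t+\gamma$. So the average error is at most
$$(\rho_k^t+\gamma)\sum_{T\subseteq y,\,|T|=t}\ \prod_{j\in T}8\nu(x_j)\ \leqslant\ \frac{(8\rho_kh)^t}{t!}+\gamma(8n)^t\ \leqslant\ \Big(\frac{8ed}t\Big)^t+2^{-t}\ \leqslant\ 2\cdot2^{-t}.$$

(c) In each term $x_TD_{y_T}$ of the expansion, replace $x_T$ by $g_{v,T,U}$. To bound the error, fix any $T$ with $|T|<t$. By stability, the points with $T\subseteq x$ and $|x\cap W_\nu(T)|>11\eta L$ have mass at most $\gamma$. For any other $x\supseteq T$, the variable $\mathrm{Bin}(|x\cap W_\nu(T)|,\rho_k)$ has mean at most $L'/6$. By the Chernoff bound, it exceeds $L'$ with probability at most $2^{-L'}\leqslant\gamma$. Passing to the sampler adds at most $\gamma$. Thus
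$$\mathbf E_U\|x_T-g_{v,T,U}\|_\nu\leqslant3\gamma.$$
Summing over all $T$ with $|T|<t$, whether or not they occur in the expansion, bounds the error of this step by $3\gamma n^t$.

(d) The set $y_T$ is contained in $y\cap U\cap W_\nu(T)\subseteq Z$, so $D_{y_T}(x)=D_{y_T}(x\cap Z)$. Replace this function by its approximation from $\Phi_{v,T,U}$. The error is at most $\gamma$ for each term, and at most $\gamma n^t$ in all.

The four errors sum to at most $2\cdot2^{-t}+5\gamma n^t\leqslant3\cdot2^{-t}$. Combining the approximations for $k=0,\dots,d$ as in (5.2), we obtain a function $F_v$ with
$$\|D_y-F_v\|_{\nu_v}\leqslant2^{-\lambda}+8^d\cdot3\cdot2^{-50d}\leqslant2\cdot2^{-\lambda}.$$
The function $\sum_{v\in\mathcal V(y)}w_vF_v$ lies in the span of the dictionary. By properties 1 and 2 of Lemma 4.2, its distance from $D_y$ under $\mu$ is at most $4\cdot2^{-\lambda}|\mu|$.

*The cost.* Since $1-\alpha'=2/(3+\alpha)$, the choice of $K$ gives
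$$\lambda(L/K)^{(1+\alpha)/2}\leqslant\lambda(L/\lambda)^{(1+\alpha)/(3+\alpha)}\leqslant K.$$
By (5.3), each inner dictionary therefore has cost
$$c'=\tilde O\big((L')^\alpha(\lambda')^{1-\alpha}\big)=\tilde O\big(\lambda(L/K)^{(1+\alpha)/2}\big)=\tilde O(K).$$
Likewise $d,t,\lambda'=\tilde O(K)$. Because $\log(1/\gamma)=O(t\log n)$, the parameter $c$ of Lemma 4.2 is $\tilde O(K)$ as well. There are thus $2^{\tilde O(K)}$ triples $(v,T,U)$. The absolute coefficients sum to at most $2^c\,8^d\,n^t\,2^{c'}=2^{\tilde O(K)}$. The bounds on the number of features, the number of constraints, and the running time follow. □

**Theorem 1.1** (Restated). *Fix $\theta\in(1-1/\sqrt2,\,1]$. For every measure, a dictionary of precision $\lambda$ can be constructed at cost $\tilde O(n^\theta\lambda^{1-\theta})$.*

*Proof.* The map $\alpha\mapsto(1+\alpha)/(3+\alpha)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1$. At this point, $\alpha/(1+\alpha)=1-1/\sqrt2$. Start from Proposition 3.1 and apply Lemma 5.2 a constant number of times, until $\alpha/(1+\alpha)\leqslant\theta$. The claim then follows from Lemma 3.2 if $\lambda\leqslant n$, and from (2.1) if $\lambda>n$. The construction fails only if one of the random lists is not a sampler, which has probability at most $\mathrm{poly}(n)\,4^{-n}$. □

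Four applications of Lemma 5.2 give $\alpha=29/70$, and hence the exponent $29/99<0.293$.

## 6. Applications to learning and the SQ dimension

We identify an input in $\{0,1\}^n$ with the set $x\subseteq[2n]$ of literals that it falsifies. Every conjunction then becomes a function $D_y$. A DNF formula takes the value $+1$ when it is true and $-1$ otherwise.

**Lemma 6.1** (Weak hypotheses). *Let $\Phi$ be a $(c,\lceil\log4s\rceil)$-dictionary for a distribution $\mu$. Put*
$$\mathcal H=\{1\}\cup\{2\phi-1:\phi\in\Phi\},\qquad\tau=\frac1{6s2^c}.$$
*Then every $s$-term DNF formula $f$ has $|\mu(f\psi)|\geqslant\tau$ for some $\psi\in\mathcal H$.*

*Proof.* Let the terms of $f$ be $D_{y_1},\dots,D_{y_s}$, and put $g=2\sum_iD_{y_i}-1$. Then $fg\geqslant1$ everywhere. Replace each term by its approximation. This gives a function $\tilde g$ with $\|g-\tilde g\|_\mu\leqslant1/2$, and so $\mu(f\tilde g)\geqslant1/2$.

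Each $\phi\in\Phi$ is the average of two members of $\mathcal H$. Hence $\tilde g$ is a combination of members of $\mathcal H$ whose absolute coefficients sum to at most $2s2^c+1\leqslant3s2^c$. The claim follows. □

**Theorem 1.2** (Restated). *DNF formulas with $s$ terms are PAC learnable to error $\epsilon$ in time $2^{\tilde O(n^\theta\log^{1-\theta}s)}\,\mathrm{poly}(s,1/\epsilon)$.*

*Proof.* Let $c=\tilde O(n^\theta\log^{1-\theta}s)$ be the cost given by Theorem 1.1 for $\lambda=\lceil\log4s\rceil$. Draw $N$ labeled examples. For any distribution $\mu$ on this sample, construct a dictionary and search through $\mathcal H$. By Lemma 6.1, some $\pm\psi$ has error at most $(1-\tau)/2$ under $\mu$.

Apply boosting (Freund 1995) to this weak learner, constructing a new dictionary in each round. After $O(\tau^{-2}\log N)$ rounds, the majority vote of the weak hypotheses is consistent with the sample.

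Each feature is described by $O(n2^c)$ bits, regardless of $N$. The final hypothesis is therefore described by $O(n2^c\tau^{-2}\log N)$ bits. By Occam's razor (Blumer *et al.* 1987), a sample of size $N=\mathrm{poly}(n,s,2^c,1/\epsilon)$ guarantees error at most $\epsilon$ with probability at least $9/10$. The running time is polynomial in the same quantities. The confidence can be raised in the usual way, by repetition and testing. □

**Theorem 1.3** (Restated). *Conjunctions are agnostically learnable to excess error $\epsilon$ in time $2^{\tilde O(n^\theta\log^{1-\theta}(2/\epsilon))}\,\mathrm{poly}(1/\epsilon)$.*

*Proof.* We use the regression method of Kalai *et al.* (2008). Draw $N$ examples with labels in $\{0,1\}$. Construct a $(c,\lceil\log(2/\epsilon)\rceil)$-dictionary for the empirical distribution of the points. By linear programming, find a function $g$ in its span with the least empirical mean absolute error. This error exceeds the empirical error of the best conjunction by at most $\epsilon/2$.

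For $a$ uniform in $(0,1)$, the expected empirical error of $[g\geqslant a]$ is at most the mean absolute error of $g$. Output $[g\geqslant a]$ for the best $a$.

There are $2^{O(m^2)}$ threshold functions of $m$ Boolean inputs. The output therefore belongs to a fixed class of size $2^{\mathrm{poly}(n,2^c)}$. For $N=\mathrm{poly}(n,2^c,1/\epsilon)$, with high probability every member of this class and every conjunction has empirical error within $\epsilon/4$ of its true error. □

**Corollary 1.4** (Restated). *Polynomial-size DNF formulas have SQ dimension $2^{O(n^{0.293})}$ under every distribution.*

*Proof.* Fix a distribution $\mu$. Theorem 1.1 gives a dictionary as in Lemma 6.1 with $c=O(n^{0.293})$. If $\mu$ is irrational, use a sufficiently close rational distribution and one more bit of precision.

Let $f_1,\dots,f_N$ be $s$-term formulas with pairwise correlations at most $1/N$ in absolute value. Their Gram matrix has spectral norm at most $2$, so $\sum_i\mu(f_i\psi)^2\leqslant2$ for each $\psi\in\mathcal H$. Summing over $\mathcal H$ and applying Lemma 6.1 gives $N\tau^2\leqslant2(2^c+1)$. □

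## References

László Babai, Peter Frankl & Janos Simon (1986). Complexity classes in communication complexity theory. In *Proc. 27th FOCS*, 337–347.

Boaz Barak, Prasad Raghavendra & David Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. In *Proc. 52nd FOCS*.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler & Manfred K. Warmuth (1987). Occam's razor. *Inform. Process. Lett.* **24**(6), 377–380.

Ralph C. Bottesch, Dmitry Gavinsky & Hartmut Klauck (2015). Correlation in hard distributions in communication complexity. In *Proc. APPROX/RANDOM*.

Nader H. Bshouty (1996). A subexponential exact learning algorithm for DNF using equivalence queries. *Inform. Process. Lett.* **59**(1), 37–39.

Harry Buhrman, Richard Cleve, Ronald de Wolf & Christof Zalka (1999). Bounds for small-error and zero-error quantum algorithms. In *Proc. 40th FOCS*.

Yang Cao, Haoran Qi & Hanzhi Wang (2026). Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh–Hadamard rigidity. arXiv:2612.21418.

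Ilias Diakonikolas, Daniel M. Kane & Lisheng Ren (2025). Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

Vitaly Feldman & Pravesh Kothari (2015). Agnostic learning of disjunctions on symmetric distributions. *J. Mach. Learn. Res.* **16**. arXiv:1405.6791.

Yoav Freund (1995). Boosting a weak learning algorithm by majority. *Inform. Comput.* **121**(2), 256–285.

Jeff Kahn, Nathan Linial & Alex Samorodnitsky (1996). Inclusion-exclusion: exact and approximate. *Combinatorica* **16**(4), 465–477.

Adam T. Kalai, Adam R. Klivans, Yishay Mansour & Rocco A. Servedio (2008). Agnostically learning halfspaces. *SIAM J. Comput.* **37**(6), 1777–1805.

Adam R. Klivans & Rocco A. Servedio (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.* **68**(2), 303–318.

Nick Littlestone (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* **2**(4), 285–318.

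Shyamal Patel (2026). A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780.

Alexander A. Razborov & Alexander A. Sherstov (2010). The sign-rank of $\mathsf{AC}^0$. *SIAM J. Comput.* **39**(5), 1833–1855.

Alexander A. Sherstov (2008). Halfspace matrices. *Comput. Complex.* **17**(2), 149–178.

Jun Tarui & Tatsuie Tsukiji (1999). Learning DNF by approximating inclusion-exclusion formulae. In *Proc. 14th Conf. on Computational Complexity*.

Leslie G. Valiant (1984). A theory of the learnable. *Commun. ACM* **27**(11), 1134–1142.
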